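\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal Two-Point Zeroth-Order Optimization Under Heavy-Tailed Noise:\\
The Rate $d\varepsilon^{-4}$ Holds for Every $p\ge 4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
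\maketitle

\begin{abstract}
We determine the query complexity of smooth nonconvex stochastic zeroth-order
(ZO) optimization when each sample function can be evaluated at only two points
and the gradient noise has weak-$L_p$ tails, $p\in(1,2]$. For smooth sample
functions, El Bakkali et al.\ proved the high-probability bound
$\widetilde O(d^{\frac{p}{2(p-1)}}\eps^{-\frac{3p-2}{p-1}})$. With the same
oracle and assumptions, we find an $\eps$-stationary point using
\[
\widetilde O\Bigl(d\,\eps^{-4}+d\,\eps^{-\frac{p}{p-1}}\Bigr)
\]
function evaluations. Both exponents improve for every $p<2$, and the
bounded-variance rate $d\eps^{-4}$ persists for all $p\ge4/3$. The method never
revisits a sample and forms no gradient differences. It cuts each directional
estimate into dyadic bands and gives higher bands a longer momentum memory. It
works with batch size one.

More generally, if the sample gradients are Lipschitz only in $r$-th mean,
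$1<r\le\infty$, the accuracy exponent is
$\max\{4,\frac p{p-1},2+\frac{p}{r(p-1)}\}$. We prove lower bounds for all
randomized two-point algorithms. In high dimension they match the upper bound up
to constants, jointly in the dimension, accuracy, noise level, smoothness and
initial gap. The only exception is the curve $r=\frac{p}{2(p-1)}$, where a
squared logarithm remains.
\end{abstract}

\section{Introduction}

The problem studied in this paper is
\[
\min_{x\in\R^d} f(x):=\E_\xi\bigl[F(x;\xi)\bigr],
\]
where $f$ is smooth and possibly nonconvex. The aim is a point with
$\norm{\nabla f(x)}\le\eps$. Access is through a \emph{two-point oracle}: the
algorithm names two points, a fresh $\xi$ is drawn, and the two values of
$F(\cdot;\xi)$ are returned. That sample is never available again.

When the sample functions are smooth and the gradient noise has bounded
variance, $O(d\eps^{-4})$ evaluations suffice \citep{ghadimi}. El Bakkali,
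Chayti, Zhang, Rahali and Saadi \citep{source} replaced bounded variance by a
weak-$L_p$ tail bound of scale $\sigma$. Write $p':=p/(p-1)$, and let $L$ be the
smoothness constant and $\Delta_0$ the initial gap. Their method, RSC-ZO, clips
each directional estimate. Their main result
\citep[Theorem~2.3 and Remark~2.4]{source} is the high-probability complexity
\begin{equation}\label{eq:old}
\widetilde O\Bigl(d^{\,p'/2}\,\frac{L\Delta_0}{\eps^2}
\Bigl(\frac{\sqrt{L\Delta_0}+\sigma}{\eps}\Bigr)^{p'}\Bigr).
\end{equation}
The exponent $2+p'=\frac{3p-2}{p-1}$ coincides with the first-order lower bound
of \citep{zhang}. That lower bound, however, is for a class in which only the
average $f$ is smooth, whereas \eqref{eq:old} assumes that every sample is
smooth. The usual way to profit from smooth samples is variance reduction, which
compares gradients of one sample at two iterates. A two-point oracle spends both
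of its evaluations on a single directional derivative, so this comparison is
not available.

\paragraph{Why the exponent can still be improved.}
Here is the idea, stated informally. Cut a directional estimate into bands at
heights $2^j\sigma$. Band $j$ is reached with probability about $2^{-jp}$. Its
variance is about $2^{j(2-p)}\sigma^2$, so it \emph{needs} an averaging window
$2^{j(2-p)}$ times longer than the lowest band. But the rare samples that reach
band $j$ are no more curved than the others. The mean of the band is therefore
$O(2^{-jp}L)$-Lipschitz in $x$, so the band \emph{tolerates} a window $2^{jp}$
times longer. Since $2-p<1<p$, a window proportional to $2^j$ makes both the
statistical errors and the drift errors geometrically summable. Averaging all
bands over one common window forces the slow averaging of the top band on the
rapidly changing bottom band. This is the origin of the exponent $2+p'$.

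\paragraph{Contributions.}
We introduce \textbf{Banded-ZO} (Algorithm~\ref{alg}) and prove the following.
\begin{itemize}
\item \textbf{A faster high-probability rate.} Under the assumptions of
\citep{source}, for $p<2$ and $\eps\le\min\{\sigma,\sqrt{L\Delta_0}\}$, the
method returns an $\eps$-stationary point with probability $1-\delta$ after
\[
O\Bigl(\Bigl(d+\log\frac{L\Delta_0\sigma}{\eps^3\delta}\Bigr)
\Bigl(\frac{L\Delta_0\sigma^2}{\eps^4}+\Bigl(\frac\sigma\eps\Bigr)^{p'}\Bigr)\Bigr)
\]
evaluations (Theorem~\ref{thm:main}). At $p=2$, only the term
$(\sigma/\eps)^{2}$ gains a logarithm. Table~\ref{tab} compares this
with \eqref{eq:old}.

\item \textbf{Weaker smoothness, with a phase transition.} If the sample
gradients are Lipschitz in $r$-th mean, the same bound holds for all $r>p'/2$.
For $r<p'/2$, the term $L\Delta_0\sigma^2\eps^{-4}$ becomes
$L\Delta_0\eps^{-2}(\sigma/\eps)^{p'/r}$.

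\item \textbf{Matching lower bounds.} Each of these terms is necessary, together
with its factor $d$, and so is the logarithm at $p=2$
(Theorem~\ref{thm:lower}). The terms involving $L\Delta_0$ are proved necessary
in dimension $d=\widetilde\Omega(L\Delta_0/\eps^2)$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & general $p$ & $p=2$ & $p=3/2$ & $p=4/3$ & $p=6/5$\\
\midrule
RSC-ZO \citep{source} & $d^{p'/2}\eps^{-2-p'}$ & $d\eps^{-4}$ &
$d^{3/2}\eps^{-5}$ & $d^2\eps^{-6}$ & $d^3\eps^{-8}$\\
This paper & $d\eps^{-\max\{4,p'\}}$ & $d\eps^{-4}$ & $d\eps^{-4}$ &
$d\eps^{-4}$ & $d\eps^{-6}$\\
\bottomrule
\end{tabular}
\caption{Two-point complexity with smooth samples, omitting logarithms.}
\label{tab}
\end{table}

\paragraph{Comparison with related work.}
Three lines of work are closest.

\emph{Heavy-tailed first-order optimization.}
For smooth $f$, the optimal exponent is $2+p'$ \citep{zhang,cm21}. With two
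\emph{gradients} per sample and smoothness in $r$-th mean, $r\le2$, variance
reduction gives the optimal exponent $\max\{p',2+p'/r\}$ \citep{fradin,jiang}.
Whenever that exponent is at least $4$, we attain it with two \emph{function
values} per sample, at the price of a factor $\widetilde O(d)$. Jiang
\citep{jiang} also keeps several momentum buffers. There, each buffer estimates
the whole gradient and the purpose is adaptivity; the version with one gradient
per sample has exponent $2+p'$.

\emph{Heavy-tailed zeroth-order optimization.}
We know of no published improvement of \eqref{eq:old} in its setting. Liu and
Luo \citep{liuluo} treat nonsmooth nonconvex objectives. Gollapudi, Bertino and
Oh \citep{gollapudi} give a dimension-free formula for the mean of a clipped
Gaussian directional estimate, which is closely related to our
Lemma~\ref{lem:bias}. We take scalar clipping from \citep{source}, normalized
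momentum steps from \citep{cm20,cm21}, and clipping around the previous estimate
from \citep{karimireddy}. Giving each term of a telescoping sum its own sample
size is the principle of multilevel Monte Carlo \citep{giles}. The new
ingredient is the slow variation of the high bands and the memory schedule that
exploits it.

\emph{Zeroth-order lower bounds.}
Duchi et al.\ \citep{duchi} proved that two-point convex optimization costs a
factor $d$, and our bound for the term $(\sigma/\eps)^{p'}$ follows their use of
Assouad's method. For nonconvex problems, H.~Zhang et al.\ \citep{hzhang} proved
joint dimension--accuracy bounds on a ball. Xia and Yuan \citep{xia} proved
$\Omega(d\eps^{-4})$ on $\R^d$, even with sample reuse. Their class consists of
Lipschitz samples with a smooth average, so it does not impose the sample
smoothness needed here. Our construction shares its architecture with theirs: a
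chain in the spirit of \citep{carmon} is coupled to separate coordinates in
which a new direction must be learned at each stage. The Bernoulli masking we
use for finite $r$ comes from \citep{arjevani,zhang,fradin}, and the
information inequality comes from \citep{aras}.

\subsection{Assumptions}

Norms are Euclidean. For a random vector $Z$, let
$\norm Z_{L^r}:=(\E\norm Z^r)^{1/r}$, with the essential supremum for
$r=\infty$. Throughout, $F$ is jointly measurable, $F(\cdot;\xi)$ is continuously
differentiable, and $\E\nabla F(x;\xi)=\nabla f(x)$.

\begin{assumption}[Initial gap]\label{ass:gap}
$f(x_0)-\inf f\le\Delta_0$.
\end{assumption}

\begin{assumption}[Smoothness in $r$-th mean]\label{ass:smooth}
For some $r\in(1,\infty]$ and all $x,y\in\R^d$,
$\norm{\nabla F(x;\xi)-\nabla F(y;\xi)}_{L^r}\le L\norm{x-y}$.
\end{assumption}

\begin{assumption}[Weak-$L_p$ noise]\label{ass:noise}
For some $p\in(1,2]$, all $x\in\R^d$ and all $t>0$,
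$\Pb(\norm{\nabla F(x;\xi)-\nabla f(x)}>t)\le(\sigma/t)^p$.
\end{assumption}

\begin{remark}\label{rem:basic}
The assumptions of \citep{source} are the case $r=\infty$, and $r=2$ is
mean-square smoothness. By Jensen's inequality $f$ is $L$-smooth. Evaluating $f$
at $x_0-\nabla f(x_0)/L$ then gives $\norm{\nabla f(x_0)}^2\le2L\Delta_0$.
\end{remark}

\subsection{Algorithm}

Let $\psi_\tau(z):=\max\{-\tau,\min\{z,\tau\}\}$. Thresholds
$\tau_0<\dots<\tau_J$ define the \emph{bands}
\[
\varphi_0:=\psi_{\tau_0},\qquad
\varphi_j:=\psi_{\tau_j}-\psi_{\tau_{j-1}}\quad(1\le j\le J),
\qquad\text{so that}\quad\sum_{j=0}^J\varphi_j=\psi_{\tau_J}.
\]
A \emph{batch} of size $n$ at $x$ consists of independent directions
$u_\ell\sim N(0,I_d)$, independent samples $\xi_\ell$, and the differences
\[
Y_\ell:=\frac{F(x+\mu u_\ell;\xi_\ell)-F(x-\mu u_\ell;\xi_\ell)}{2\mu},
\qquad \ell=1,\dots,n.
\]
For a scalar function $\varphi$ and a center $c\in\R^d$, the batch yields
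\[
G(\varphi,c):=\frac1n\sum_{\ell=1}^n
\varphi\bigl(Y_\ell-\ip c{u_\ell}\bigr)u_\ell .
\]
All bands are computed from the same batch, so they cost no extra queries.

\begin{algorithm}[H]
\caption{Banded-ZO}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, accuracy $\eps$, and the parameters in
\eqref{eq:par1}--\eqref{eq:par4}
\State $c\gets0$
\For{$k=k_0,k_0-1,\dots,1$} \Comment{calibration}
  \State draw a batch of size $M_k$ at $x_0$ and set
  $c\gets c+G(\psi_{\bar\tau_k},c)$
\EndFor
\State $c_0\gets c$
\For{$t=0,1,\dots,T-1$}
  \State draw a batch at $x_t$, of size $M_0$ if $t=0$ and $M$ otherwise
  \For{$j=0,\dots,J$}
    \State $g_t^j\gets G(\varphi_j,c_t)+\one\{j=0\}\,c_t$
    \State $m_t^j\gets g_t^j$ if $t=0$, and
    $m_t^j\gets\beta_jm_{t-1}^j+(1-\beta_j)g_t^j$ otherwise
  \EndFor
  \State $m_t\gets\sum_{j=0}^Jm_t^j$
  \State \textbf{if} $\norm{m_t}\le3\eps/4$ \textbf{then return} $x_t$
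  \State $x_{t+1}\gets x_t-\alpha\,m_t/\norm{m_t}$, \quad $c_{t+1}\gets m_t$
\EndFor
\State \textbf{return} $x_T$
\end{algorithmic}
\end{algorithm}

\subsection{Scales and notation}

Let $r':=r/(r-1)$, with $r'=1$ when $r=\infty$. For an accuracy $\eps>0$ and a
failure probability $\delta\in(0,1)$, put
\[
S:=\sigma+\eps,\qquad \kappa:=\frac S\eps,\qquad
A:=\frac{L\Delta_0}{\eps^2},\qquad D:=d+\log\frac{2A\kappa}{\delta}.
\]
The rates are expressed through
\[
Q_p(\kappa):=\begin{cases}\kappa^{p'},&p<2,\\
\kappa^2\log(e\kappa),&p=2,\end{cases}
\qquad
\Gamma_{p,r}(\kappa):=\begin{cases}\kappa^2,&r>p'/2,\\
\kappa^2\log^2(e\kappa),&r=p'/2,\\ \kappa^{p'/r},&r<p'/2.\end{cases}
\]
The letter $C$ denotes positive constants that depend only on $p$ and $r$ and
may change between occurrences. The same convention applies to $O$, $\Omega$
and $\Theta$.

\section{High-Probability Analysis of Banded-ZO}\label{sec:upper}

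\paragraph{Notation.}
Assume $\eps^2\le2L\Delta_0$, that is, $A\ge1/2$. Let $K\ge1$ be a sufficiently
large constant depending only on $p$ and $r$. Set
$k_0:=\lceil\log_2\sqrt{2A}\,\rceil$ and, for $0\le k\le k_0$,
\begin{equation}\label{eq:par1}
\rho_k:=2^k\eps,\quad \kappa_k:=1+\frac{\sigma}{\rho_k},\quad
\bar\tau_k:=(\sigma+\rho_k)\Bigl(\frac{480\kappa_k}{p-1}\Bigr)^{\frac1{p-1}},
\quad M_k:=\lceil KD\,Q_p(\kappa_k)\rceil .
\end{equation}
Let $\nu:=2r'/(r'+1)\in[1,2)$, so that $2-\nu=\nu/r'$, and define
\begin{equation}\label{eq:par2}
J:=\Bigl\lceil\log_2\frac{\bar\tau_0}S\Bigr\rceil,\quad \tau_j:=2^{j+12}S,\quad
\Lambda_1:=\sum_{j=0}^J2^{j(\nu-p)/r'},\quad
\Lambda_2:=\sum_{j=0}^J2^{j(\nu-p)} .
\end{equation}
The running batch size $M$ may be \emph{any} integer between $1$ and
$M_*:=\lceil KD\kappa^2\Lambda_2\rceil$. Given $M$, set
\begin{equation}\label{eq:par3}
\gamma:=\frac M{M_*},\qquad 1-\beta_j:=\gamma\,2^{-j(2-\nu)},\qquad
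\alpha:=\frac{\gamma\eps}{1920L\Lambda_1},\qquad
T:=\Bigl\lceil\frac{4\Delta_0}{\alpha\eps}\Bigr\rceil .
\end{equation}
At most $N:=\sum_{k=0}^{k_0}M_k+M(T-1)$ samples are drawn. We take
\begin{equation}\label{eq:par4}
0<\mu\le\frac{\eps\delta}{128Ld^{3/2}N}.
\end{equation}
When $r=\infty$, we have $\nu=1$, $1-\beta_j=\gamma2^{-j}$, and
$\Lambda_1=\Lambda_2\le(1-2^{1-p})^{-1}$.

\paragraph{Goal.}
We show that $m_t$ tracks $\nabla f(x_t)$ throughout the run. The error has four
sources: the finite differences, the fluctuation of the bands, the bias from
discarding what lies above $\tau_J$, and the drift of each band's mean during its
memory window. The drift is where Assumption~\ref{ass:smooth} improves the rate,
through Lemma~\ref{lem:slow}.

\begin{theorem}[Uniform deviation of the banded estimator]\label{thm:dev}
Suppose Assumptions~\ref{ass:gap}--\ref{ass:noise} hold and
$\eps^2\le2L\Delta_0$. With the parameters above, with probability at least
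$1-\delta$, every iteration $t$ executed by Algorithm~\ref{alg} satisfies
\[
\norm{m_t-\nabla f(x_t)}\le\eps/4 .
\]
\end{theorem}

An estimate of this accuracy either certifies stationarity or gives a descent
direction.

\begin{proposition}[One-step descent]\label{prop:descent}
Let $f$ be $L$-smooth and $0<\alpha\le\eps/(2L)$. Suppose
$\norm{m-\nabla f(x)}\le\eps/4$. If $\norm m\le3\eps/4$, then
$\norm{\nabla f(x)}\le\eps$. Otherwise
$f(x-\alpha m/\norm m)<f(x)-\alpha\eps/4$.
\end{proposition}

These two statements give the main theorem. All three are proved in
Appendix~\ref{app:upper}.

\begin{theorem}[High-probability convergence of Banded-ZO]\label{thm:main}
Suppose Assumptions~\ref{ass:gap}--\ref{ass:noise} hold, $\delta\in(0,1)$ and
$0<\eps\le\sqrt{2L\Delta_0}$. Run Algorithm~\ref{alg} with the parameters
\eqref{eq:par1}--\eqref{eq:par4} and any batch size $1\le M\le M_*$. With
probability at least $1-\delta$, its output $\hat x$ satisfies
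$\norm{\nabla f(\hat x)}\le\eps$. Each sample is evaluated at exactly two points,
and the total number of evaluations never exceeds
\[
C\Bigl(d+\log\frac{2A\kappa}\delta\Bigr)
\Bigl(\frac{L\Delta_0}{\eps^2}\,\Gamma_{p,r}(\kappa)+Q_p(\kappa)\Bigr).
\]
\end{theorem}

\begin{remark}[Query complexity]
For $r=\infty$ the bound is
\[
O\bigl(D\,[\,L\Delta_0\sigma^2\eps^{-4}+L\Delta_0\eps^{-2}+Q_p(\kappa)\,]\bigr).
\]
In \eqref{eq:old}, the heavy-tail factor $\kappa^{p'}$ multiplies
$L\Delta_0/\eps^2$. Here it is paid only once, at $x_0$. In addition, $d^{p'/2}$
becomes $d$, the quantity $\sqrt{L\Delta_0}$ no longer adds to the noise level,
and $\log(1/\delta)$ is added to $d$ instead of multiplying it. The form of the
guarantee also differs. The theorem of \citep{source} bounds the average squared
gradient, so some iterate is $\eps$-stationary. Our stopping rule identifies such
a point.
\end{remark}

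\begin{remark}[Trivial regime]
If $\eps^2>2L\Delta_0$, then $x_0$ is $\eps$-stationary by
Remark~\ref{rem:basic}, and no query is needed.
\end{remark}

\section{Lower Bounds for Two-Point Methods}\label{sec:lower}

A \emph{two-point algorithm} works in rounds. In each round it chooses any
$x,x'\in\R^d$, as a measurable function of earlier answers and private
randomness, and receives $F(x;\xi)$ and $F(x';\xi)$ for a fresh $\xi$. The two
points may be far apart, and the output need not have been queried. Let
$\mathcal N$ be the least number of rounds with which some such algorithm outputs
an $\eps$-stationary point with probability at least $2/3$ on every instance on
$\R^d$ satisfying Assumptions~\ref{ass:gap}--\ref{ass:noise}.

\begin{theorem}[Lower bounds]\label{thm:lower}
For $p\in(1,2]$ and $r\in(1,\infty]$ there is $C$ such that, whenever
$\eps\le C^{-1}\min\{\sigma,\sqrt{L\Delta_0}\}$:
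\begin{enumerate}
\item[(i)] $\mathcal N\ge C^{-1}d\,Q_p(\kappa)$ for every $d\ge1$;
\item[(ii)] $\mathcal N\ge C^{-1}d\,A\,\kappa^{\max\{2,\,p'/r\}}$ for every
$d\ge CA\log(A\kappa)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the range of (ii) we have $D=O(d)$
for $\delta=1/3$, so Theorem~\ref{thm:main} gives the following.

\begin{corollary}[Minimax complexity]\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower}(ii), if $r\ne p'/2$, then
\[
\mathcal N=\Theta\Bigl(d\,\frac{L\Delta_0}{\eps^2}
\Bigl(\frac\sigma\eps\Bigr)^{\max\{2,\,p'/r\}}+d\,Q_p(\sigma/\eps)\Bigr).
\]
In particular, in the setting of \citep{source},
$\mathcal N=\Theta\bigl(dL\Delta_0\sigma^2\eps^{-4}+d\,Q_p(\sigma/\eps)\bigr)$
for every $p\in(1,2]$.
\end{corollary}

\begin{remark}[The threshold $p=4/3$]
Fix $L$, $\Delta_0$, $\sigma$ and any $r\ge2$. The optimal accuracy exponent is
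then $\max\{4,p'\}$, because $2+p'/2\le\max\{4,p'\}$. So the bounded-variance
exponent $4$ is attainable exactly when $p\ge4/3$.
\end{remark}

\section{Discussion and Conclusion}

When the samples are smooth, the part of the gradient carried by rare large
samples is expensive to estimate, but it changes slowly. Banded-ZO estimates this
part once and then refreshes it gradually. The ongoing cost of optimization is
then the same as under bounded variance, and the lower bounds show that no
two-point method does better in high dimension.

\paragraph{Limitations.}
The parameters depend on $p$, $r$, $L$, $\sigma$ and $\Delta_0$, and the method
stores $O(\log(e\kappa))$ vectors. The radius in \eqref{eq:par4} is polynomially
smaller than the one in \citep{source}. This costs nothing with exact sample
values, but it would matter at finite precision. The constants are not optimized,
and we report no experiments. Theorem~\ref{thm:lower}(ii) requires high dimension
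and concerns only two evaluations per sample. On the curve $r=p'/2$, the upper
and lower bounds differ by at most a factor $O(\log^2(e\kappa))$, which we leave
open.

\appendix

\section{High-Probability Analysis of Banded-ZO}\label{app:upper}

\paragraph{Notation.}
Call a random vector $g$ \emph{$a$-tailed} if $\Pb(\norm g>t)\le(a/t)^p$ for all
$t>0$. Let $W_a$ be a Pareto variable with $\Pb(W_a>t)=\min\{1,(a/t)^p\}$. Write
$\zeta(x):=\nabla F(x;\xi)-\nabla f(x)$.

Unrolling the momentum recursion gives $m_t^j=\sum_{s=0}^tw^j_{t,s}g_s^j$, where
\[
w^j_{t,0}:=\beta_j^t,\qquad
w^j_{t,s}:=(1-\beta_j)\beta_j^{t-s}\quad(1\le s\le t),
\]
with $0^0=1$. Summing geometric series,
\begin{equation}\label{eq:weights}
\sum_{s=0}^tw^j_{t,s}=1,\qquad
\sum_{s=0}^tw^j_{t,s}(t-s)\le\frac1{1-\beta_j},\qquad
\sum_{s=1}^t(w^j_{t,s})^2\le1-\beta_j .
\end{equation}
A measurement taken at time $s$ enters $m_t$ through the \emph{filter}
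$\Phi_{t,s}:=\sum_jw^j_{t,s}\varphi_j$. Each filter is deterministic, odd and
nondecreasing, and satisfies $|\Phi_{t,s}|\le|\psi_{\tau_J}|$. It is also
$1$-Lipschitz, since the bands increase on disjoint intervals.

\paragraph{Goal of this section.}
We bound the bias, the drift and the fluctuation of $m_t$ in turn. The first
lemma shows that an approximate center preserves the tail condition.

\begin{lemma}[Centering]\label{lem:center}
If $e\in\R^d$ is fixed and $\norm e\le\rho$, then $\zeta(x)-e$ is
$(\sigma+\rho)$-tailed for every $x$.
\end{lemma}

\begin{lemma}[Dimension-free clipping bias]\label{lem:bias}
Let $g$ be $a$-tailed and independent of $u\sim N(0,I_d)$. For every $\tau>0$,
\[
\bigl\|\E[\psi_\tau(\ip gu)u]-\E g\bigr\|\le\frac{15}{p-1}\,a^p\tau^{1-p}.
\]
In particular, this is at most $\rho_k/32$ when $a=\sigma+\rho_k$ and
$\tau\ge\bar\tau_k$.
\end{lemma}

The next lemma is the key estimate. It says that the mean of a high band changes
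little when its input is perturbed.

\begin{lemma}[Slow variation of high bands]\label{lem:slow}
Let $g$ and $\tilde g$ be $a$-tailed, with the pair $(g,\tilde g)$ independent of
$u\sim N(0,I_d)$. Let $\varphi$ be $1$-Lipschitz and zero on $[-\tau,\tau]$. Then,
for every $r\in(1,\infty]$,
\[
\bigl\|\E\bigl[(\varphi(\ip gu)-\varphi(\ip{\tilde g}u))u\bigr]\bigr\|
\le30\,(a/\tau)^{p/r'}\,\norm{g-\tilde g}_{L^r}.
\]
\end{lemma}

For the fluctuation we use a Bernstein inequality in which the dimension and the
confidence level enter additively.

\begin{lemma}[Fluctuation of filtered sums]\label{lem:bern}
Let $(g_i,u_i)_{i\le n}$ be adapted to a filtration $(\mathcal H_i)$. Suppose
that, given $\mathcal H_{i-1}$, the vector $g_i$ is $a$-tailed and
$u_i\sim N(0,I_d)$ is independent of it. Let $\Phi_i$ be deterministic,
continuous, odd and nondecreasing, with $|\Phi_i|\le b$ and
$\sum_i\E\Phi_i(W_a)^2\le V$. Put $X_i:=\Phi_i(\ip{g_i}{u_i})u_i$. For
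$\lambda>0$, with probability at least $1-e^{-\lambda}$,
\[
\Bigl\|\sum_i\bigl(X_i-\E[X_i\mid\mathcal H_{i-1}]\bigr)\Bigr\|
\le C\Bigl(\sqrt{V(d+\lambda)}+b(d+\lambda)\Bigr).
\]
\end{lemma}

It remains to compute $b$ and $V$ for the filters of the algorithm.

\begin{lemma}[Size of the filters]\label{lem:filters}
(a) If $\bar\tau_k\le\tau\le2^{13}\bar\tau_k$, then
\[
\tau\le C\rho_kQ_p(\kappa_k),\qquad
\E\psi_\tau(W_{\sigma+\rho_k})^2\le C\rho_k^2Q_p(\kappa_k).
\]
This applies in particular to $k=0$ and $\tau=\tau_J$.

(b) For every $t\ge1$,
\[
\max_{1\le s\le t}\sup_z|\Phi_{t,s}(z)|\le C\gamma\eps\kappa^2\Lambda_2,\qquad
\sum_{s=1}^t\E\Phi_{t,s}(W_S)^2\le C\gamma\eps^2\kappa^2\Lambda_2 .
\]
\end{lemma}

\subsection{Proofs}

The following observation removes the dimension from all moment calculations.
Let $v$ be a fixed unit vector, and let $(g,\tilde g)$ be independent of
$u\sim N(0,I_d)$. Choose measurably a three-dimensional subspace containing $g$,
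$\tilde g$ and $v$. (If $d<3$, first append independent Gaussian coordinates to
$u$ and zeros to the other vectors.) Let $R$ be the norm of the projection of $u$
onto this subspace. Given $(g,\tilde g)$, the law of $R^2$ is $\chi^2_3$. Hence
$R$ is independent of $(g,\tilde g)$, and
\begin{equation}\label{eq:R}
|\ip uv|\le R,\qquad|\ip gu|\le\norm gR,\qquad
|\ip{\tilde g}u|\le\norm{\tilde g}R,\qquad
|\ip{g-\tilde g}u|\le\norm{g-\tilde g}R .
\end{equation}
Since $\E R^4=15$, we have $\E R^k\le15$ for $0\le k\le4$. Since $R$ has Gaussian
tails, there is an absolute constant $C_1$ with $\E[R^k(1+R^2)]\le C_1^kk!$ for
all integers $k\ge2$.

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Only $t>\sigma+\rho$ needs checking. For such $t$,
\[
\Pb(\norm{\zeta(x)-e}>t)\le\Bigl(\frac\sigma{t-\rho}\Bigr)^p
\le\Bigl(\frac{\sigma+\rho}t\Bigr)^p,
\]
because $(\sigma+\rho)(t-\rho)-\sigma t=\rho(t-\sigma-\rho)\ge0$.
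\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Since $p>1$, $g$ is integrable and $\E[\ip guu]=\E g$. By \eqref{eq:R}, the inner
product of the bias with any unit vector $v$ is at most
\[
\E\bigl[R(\norm gR-\tau)_+\bigr]
\le\E\Bigl[R\int_\tau^\infty\Bigl(\frac{aR}t\Bigr)^pdt\Bigr]
=\frac{\E R^{1+p}}{p-1}\,a^p\tau^{1-p}.
\]
For the last claim, \eqref{eq:par1} gives
$15a^p\bar\tau_k^{1-p}/(p-1)=a/(32\kappa_k)=\rho_k/32$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Fix a unit vector $v$ and let $E:=\{R\max(\norm g,\norm{\tilde g})>\tau\}$. Outside
$E$, both values of $\varphi$ are zero. So \eqref{eq:R} gives
\[
|\varphi(\ip gu)-\varphi(\ip{\tilde g}u)|\,|\ip uv|
\le R^2\norm{g-\tilde g}\one_E .
\]
By independence, $\Pb(E\mid R)\le2(aR/\tau)^p$. Apply H\"older's inequality
conditionally on $R$. The expectation of the right side is then at most
\[
\norm{g-\tilde g}_{L^r}\,2^{1/r'}(a/\tau)^{p/r'}\,\E R^{2+p/r'}
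\le30(a/\tau)^{p/r'}\norm{g-\tilde g}_{L^r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
Fix a unit vector $v$. Put $Z_i:=\ip{X_i}v$ and $V_i:=\E\Phi_i(W_a)^2$, and
condition on $\mathcal H_{i-1}$. With $R$ as above,
\[
\Pb(\norm{g_i}R>t\mid R)\le\min\{1,(aR/t)^p\}\le(1+R^2)\,\Pb(W_a>t).
\]
Integrating against $d(\Phi_i^2)(t)$ over $(0,\infty)$ gives
$\E[\Phi_i(\norm{g_i}R)^2\mid R]\le(1+R^2)V_i$. Since
$|Z_i|\le R\,\Phi_i(\norm{g_i}R)$, we obtain
\[
\E[|Z_i|^k\mid\mathcal H_{i-1}]\le C_1^kk!\,b^{k-2}V_i\qquad(k\ge2).
\]
For $0<\eta\le1/(2C_1b)$, expanding the exponential yields
\[
\E[e^{\eta Z_i}\mid\mathcal H_{i-1}]
\le\exp\bigl(\eta\,\E[Z_i\mid\mathcal H_{i-1}]+2C_1^2\eta^2V_i\bigr).
\]
Iterate this bound and apply Markov's inequality. With probability at least
$1-e^{-z}$,
\[
\sum_i\bigl(Z_i-\E[Z_i\mid\mathcal H_{i-1}]\bigr)\le2C_1^2\eta V+z/\eta .
\]
The best admissible $\eta$ makes the right side at most $C(\sqrt{Vz}+bz)$. Take
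$z=\lambda+d\log5$ and a union bound over a $1/2$-net of the unit sphere with at
most $5^d$ points. The norm of a vector is at most twice its largest inner
product with a point of the net.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filters}]
(a) Put $a:=\sigma+\rho_k=\rho_k\kappa_k$. Then
$a\le\tau\le Ca\kappa_k^{1/(p-1)}=C\rho_k\kappa_k^{p'}$, and
\[
\E\psi_\tau(W_a)^2=a^2+2a^p\int_a^\tau t^{1-p}\,dt .
\]
For $p<2$ this is at most $Ca^2\kappa_k^{(2-p)/(p-1)}=C\rho_k^2\kappa_k^{p'}$. For
$p=2$ it is at most $Ca^2\log(e\kappa_k)$.

(b) We use $|\varphi_j|\le\tau_j$, $w^j_{t,s}\le1-\beta_j$ for $s\ge1$, and
$2^{J(p-1)}\le C\kappa$. These give
\[
|\Phi_{t,s}|\le2^{12}\gamma S\sum_{j=0}^J2^{j(\nu-1)}
\le2^{12}\gamma S\,2^{J(p-1)}\Lambda_2\le C\gamma\eps\kappa^2\Lambda_2 .
\]
For $z>0$, let $i(z)$ be the largest $j$ with $\varphi_j(z)\ne0$. By Minkowski's
inequality and \eqref{eq:weights},
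\[
\Bigl(\sum_{s=1}^t\Phi_{t,s}(z)^2\Bigr)^{1/2}
\le\sum_{j\le i(z)}\tau_j\sqrt{1-\beta_j}
=2^{12}S\sqrt\gamma\sum_{j\le i(z)}2^{j\nu/2}
\le CS\sqrt\gamma\,2^{i(z)\nu/2}.
\]
For $j\ge1$, the event $i(W_S)=j$ requires $W_S>\tau_{j-1}$. Hence
$\Pb(i(W_S)=j)\le2^{-jp}$ for all $j\ge0$. Squaring and taking expectations gives
the bound $C\gamma S^2\Lambda_2$, and $S=\eps\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dev}]
Reveal the pairs $(u,\xi)$ one at a time, in the order in which they are used.
The point $x$ and the center $c$ of a batch are determined before it is drawn.

\emph{Step 1: finite differences.}
For a sample used at $x$, let $d_\mu:=|Y-\ip{\nabla F(x;\xi)}u|\,\norm u$. Since
$Y=\frac12\int_{-1}^1\ip{\nabla F(x+z\mu u;\xi)}u\,dz$,
Assumption~\ref{ass:smooth} gives
\[
\E d_\mu\le\tfrac12L\mu\,\E\norm u^3\le2L\mu d^{3/2}.
\]
By Markov's inequality and \eqref{eq:par4}, with probability at least
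$1-\delta/2$ the sum of $d_\mu$ over all samples is at most $\eps/32$. All filters
are $1$-Lipschitz. So, on this event, replacing every $Y$ by
$\ip{\nabla F(x;\xi)}u$, with the points and centers held fixed, changes any
calibration update and any $m_t$ by at most $\eps/32$.

\emph{Step 2: fluctuations.}
Put $\rho:=\rho_k$ in calibration round $k$, and $\rho:=\eps$ in the main loop.
Call a batch \emph{centered} if $\norm{c-\nabla f(x)}\le\rho$. For a sample in a
centered batch, put $g:=\nabla F(x;\xi)-c$. For every other sample, including
those not drawn because the algorithm has stopped, put $g:=0$. By
Lemma~\ref{lem:center}, each $g$ is conditionally $(\sigma+\rho)$-tailed. We apply
Lemma~\ref{lem:bern} to the following sums, of which there are at most $k_0+2T$:
\begin{itemize}
\item for each $k\ge1$, calibration batch $k$ with the filter
$\psi_{\bar\tau_k}/M_k$;
\item for each $0\le t<T$, batch $0$ with the filter $\Phi_{t,0}/M_0$;
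\item for each $1\le t<T$, batches $s=1,\dots,t$ together, with the filters
$\Phi_{t,s}/M$.
\end{itemize}
Since $\gamma/M=1/M_*$, Lemma~\ref{lem:filters} shows that in all three cases we
may take $b=C\rho/(KD)$ and $V=C\rho^2/(KD)$.

Let $\lambda:=\log(2(k_0+2T)/\delta)$. We have $k_0\le CA$,
$T\le CA\Lambda_1M_*$ and $\log(\Lambda_1\Lambda_2)\le C\log(e\kappa)$. Therefore
$d+\lambda\le CD(1+\log K)$, with $C$ independent of $K$. With probability at
least $1-\delta/2$, each of the sums thus differs from the sum of its conditional
means by at most $C\rho\sqrt{(1+\log K)/K}$. We fix $K$ so that this is at most
$\rho/32$.

The rest of the proof is deterministic, on the intersection of the events of
Steps 1 and 2.

\emph{Step 3: calibration.}
Initially $\norm{c-\nabla f(x_0)}\le\eps\sqrt{2A}\le\rho_{k_0}$. Suppose round $k$
is centered. By Lemma~\ref{lem:bias} and Steps 1 and 2, the error after that round
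is at most $\rho_k/32+\rho_k/32+\eps/32\le\rho_{k-1}$. By induction,
$\norm{c_0-\nabla f(x_0)}\le\eps$.

\emph{Step 4: bias and drift.}
Suppose batches $0,\dots,t$ are executed and centered. Thus
$e_s:=c_s-\nabla f(x_s)$ has norm at most $\eps$ for $s\le t$. Define
\[
H_j(x,e):=\E_{\xi,u}\bigl[\varphi_j(\ip{\zeta(x)-e}u)\,u\bigr],\qquad
h_s^j:=H_j(x_s,e_s),
\]
\[
\bar m_t:=\sum_{s=0}^tw^0_{t,s}c_s+\sum_{j=0}^J\sum_{s=0}^tw^j_{t,s}h_s^j .
\]
Steps 1 and 2 give $\norm{m_t-\bar m_t}\le3\eps/32$. The bands sum to
$\psi_{\tau_J}$, so Lemma~\ref{lem:bias} gives
\[
c_s+\sum_{j=0}^Jh_s^j=\nabla f(x_s)+b_s,\qquad\norm{b_s}\le\eps/32 .
\]
Use this identity to eliminate $c_s+h_s^0$ from $\bar m_t$. Since
$\sum_s(w^j_{t,s}-w^0_{t,s})=0$, we may also subtract $h_t^j$ from each $h_s^j$.
This gives
\begin{equation}\label{eq:decomp}
\bar m_t-\nabla f(x_t)
=\sum_{s=0}^tw^0_{t,s}\bigl(\nabla f(x_s)-\nabla f(x_t)+b_s\bigr)
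+\sum_{j=1}^J\sum_{s=0}^t(w^j_{t,s}-w^0_{t,s})(h_s^j-h_t^j).
\end{equation}
As $\norm{x_s-x_t}\le\alpha(t-s)$, the first sum has norm at most
$L\alpha/\gamma+\eps/32$, by \eqref{eq:weights}.

For $j\ge1$, put $\pi_j:=(S/\tau_{j-1})^p=2^{-(j+11)p}$. The vectors
$\zeta(x_s)-e_s$, $\zeta(x_t)-e_s$ and $\zeta(x_t)-e_t$ are all $S$-tailed. The
first two differ by at most $2L\alpha(t-s)$ in $L^r$, and the last two by at most
$2\eps$ in $L^\infty$. Applying Lemma~\ref{lem:slow} once with exponent $r$ and
once with exponent $\infty$, we get
\[
\norm{h_s^j-h_t^j}\le60L\alpha(t-s)\,\pi_j^{1/r'}+60\,\eps\,\pi_j .
\]
By \eqref{eq:weights} and $2-\nu=\nu/r'$, the double sum in \eqref{eq:decomp}
therefore has norm at most
\[
\sum_{j=1}^J\Bigl(\frac{120L\alpha}{\gamma}\,2^{j(\nu-p)/r'}
+120\,\eps\,2^{-j-11}\Bigr)
\le\frac{120L\alpha}\gamma(\Lambda_1-1)+\frac\eps{16}.
\]
Our stepsize satisfies $120L\alpha\Lambda_1/\gamma=\eps/16$. Hence
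\[
\norm{m_t-\nabla f(x_t)}
\le\frac{3\eps}{32}+\frac\eps{32}+\frac\eps{16}+\frac\eps{16}=\frac\eps4 .
\]
If the algorithm continues, then
$\norm{c_{t+1}-\nabla f(x_{t+1})}\le\eps/4+L\alpha\le\eps$, so batch $t+1$ is
centered. Batch $0$ is centered by Step 3, and induction completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
The first claim is the triangle inequality. If $\norm m>3\eps/4$, then
$\ip{\nabla f(x)}{m/\norm m}\ge\norm m-\eps/4>\eps/2$. By smoothness, the step
decreases $f$ by more than $\alpha\eps/2-L\alpha^2/2\ge\alpha\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Theorem~\ref{thm:dev}. If the stopping test failed $T$ times,
Proposition~\ref{prop:descent} would give
$f(x_0)-f(x_T)>T\alpha\eps/4\ge\Delta_0$, which is impossible. So the test succeeds
at some $t<T$, and the returned point is $\eps$-stationary.

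We now bound the number $2N$ of evaluations. If $\rho_k\ge\sigma$, then
$\kappa_k\le2$. Otherwise $\kappa_k\le\min\{1,2^{1-k}\}\kappa$, and so
$Q_p(\kappa_k)\le4^{1-k}Q_p(\kappa)$, because $Q_p(z)/z^2$ is nondecreasing.
Together with $k_0\le CA$, this gives
\[
\sum_{k=0}^{k_0}M_k\le CD\,(Q_p(\kappa)+A).
\]
For the main loop, $MT\le M+7680A\Lambda_1M_*\le CDA\kappa^2\Lambda_1\Lambda_2$.

It remains to check that $\kappa^2\Lambda_1\Lambda_2\le C\,\Gamma_{p,r}(\kappa)$.
Since $1/\nu=1-1/(2r)$, the numbers $p-\nu$ and $r-p'/2$ have the same sign.
\begin{itemize}
\item If $\nu<p$, both $\Lambda_1$ and $\Lambda_2$ are bounded by convergent
geometric series.
\item If $\nu=p$, both equal $J+1\le C\log(e\kappa)$.
\item If $\nu>p$, we use $1+1/r'=2/\nu$ and $2^J\le C\kappa^{1/(p-1)}$ to get
\[
\Lambda_1\Lambda_2\le C\,2^{J(2-2p/\nu)}=C\,2^{J(p/r-2(p-1))}
\le C\kappa^{p'/r-2}.\qedhere
\]
\end{itemize}
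\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}

\paragraph{Roadmap.}
Part (i) of Theorem~\ref{thm:lower} reduces to estimating one gradient of a
quadratic. For part (ii), we build a function with a sequence of hidden keys.
Reaching a point with small gradient requires locating the keys in order, and an
information bound shows that each key is expensive. Throughout, $x_0=0$. Apart
from the notation of Sections~1 and~\ref{sec:lower}, symbols in this appendix are
independent of those used for the upper bound.

\subsection{The cost of one gradient}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Put $\sigma_0:=\sigma/3$. We may assume $\sigma_0\ge16\eps$ and
$L\Delta_0\ge8\eps^2$. Let $\Pb(R>t)=\min\{1,(\sigma_0/t)^p\}$, and let
$Z\sim N(0,I_d/d)$ be independent of $R$. Define
\[
\tau:=\sigma_0\Bigl(\frac{\sigma_0}{8\eps}\Bigr)^{\frac1{p-1}}\ge2\sigma_0,\qquad
V:=\E[R^2\one\{R\le\tau\}]=p\sigma_0^p\int_{\sigma_0}^\tau t^{1-p}\,dt .
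\]
Restricting the integral to $[\tau/2,\tau]$ gives
$V\ge\sigma_0^p\tau^{2-p}/2=4\eps\tau$. For $p=2$ we have exactly
$V=2\sigma_0^2\log(\sigma_0/(8\eps))$. In all cases,
$V\ge C^{-1}\eps^2Q_p(\kappa)$.

Let $w(R):=R^2\one\{R\le\tau\}/V$. Then $\E w(R)=1$, $4\eps w(R)\le R$, and
$\E[w(R)^2/R^2]=1/V$. For $\theta\in\{\pm4\eps/\sqrt d\}^d$, define
\[
F(x;R,Z):=\tfrac L2\norm x^2-\ip{RZ+w(R)\theta}x .
\]
Every sample is $L$-smooth, $\nabla f(x)=Lx-\theta$, and the gap is
$8\eps^2/L\le\Delta_0$. The gradient noise $RZ+(w(R)-1)\theta$ has norm at most
$R(\norm Z+2)$. It therefore exceeds $t$ in norm with probability at most
$(\sigma_0/t)^p\,\E(\norm Z+2)^p\le(\sigma/t)^p$. So all three assumptions hold.

Consider an algorithm with $N$ rounds. Let $P_\theta$ be the law of its
transcript, including its private randomness and the values of $R$. Let
$\theta^k$ be $\theta$ with coordinate $k$ negated, and let $e_k$ be the $k$-th
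basis vector. Given the past and $R$, the answers in a round are a function of
$\Pi(RZ+w(R)\theta)$, where $\Pi$ is the orthogonal projection onto the span of
the two queries. So the round contributes at most the expectation of
$32\eps^2(w(R)/R)^2\norm{\Pi e_k}^2$ to $\mathrm{KL}(P_\theta\|P_{\theta^k})$.
Since $\sum_k\norm{\Pi e_k}^2\le2$, the chain rule gives
\[
\sum_{k=1}^d\mathrm{KL}(P_\theta\|P_{\theta^k})\le64N\eps^2/V .
\]
Let $\bar t$ be the average of $\mathrm{TV}(P_\theta,P_{\theta^k})$ over uniform
$\theta$ and $k$. By the inequalities of Pinsker and Jensen,
$\bar t^{\,2}\le32N\eps^2/(dV)$.

Estimate the signs of $\theta$ by those of the output $\hat x$. Each coordinate is
a binary test, so the expected fraction of wrong signs is at least
$(1-\bar t)/2$. On the other hand, $\norm{L\hat x-\theta}\le\eps$ allows at most
$d/16$ wrong signs. Success with probability $2/3$ thus makes the expected
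fraction at most $\frac13+\frac23\cdot\frac1{16}=\frac38$. Hence $\bar t\ge1/4$,
and $N\ge dV/(512\eps^2)$.
\end{proof}

\subsection{The chain and its geometry}

For a vector $w$ in any Euclidean space, define
\[
\omega(w):=\tfrac12(\norm w-2)_+^2,\qquad
\phi(w):=\Bigl(1-\frac{\norm w^2}{36}\Bigr)_+^2,
\]
\[
\chi(w):=\begin{cases}1,&\norm w\le1/8,\\
\cos^2\bigl(4\pi(\norm w-1/8)\bigr),&1/8\le\norm w\le1/4,\\
0,&\norm w\ge1/4.\end{cases}
\]
All three have Lipschitz gradients, with absolute constants. Both $-\nabla\phi(w)$
and $-\nabla\chi(w)$ are nonnegative multiples of $w$. Direct computation gives
\begin{equation}\label{eq:profiles}
\norm{\nabla\chi}=8\pi\sqrt{\chi(1-\chi)}\le4\pi,\qquad\norm{\nabla\phi}\le1,
\qquad\norm{\nabla\phi(w)}\ge\tfrac1{80}\ \text{ if }\ \tfrac18\le\norm w\le5 .
\end{equation}

Fix an integer $1\le T\le d/2$. Put $m:=\lfloor d/(2T)\rfloor$ and
$n:=d-Tm\ge d/2$. Write $x=(y,z_1,\dots,z_T)$ with $y\in\R^n$ and $z_i\in\R^m$.
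The hidden parameters are \emph{keys} $\theta_i\in\R^n$ and points $v_i$ in the
unit ball of $\R^m$. Define
\[
a_i:=\chi(z_i-v_i),\qquad w_i:=(1-a_i)\prod_{k<i}a_k,\qquad
g_i:=\phi(y-\theta_i)+\chi(y-\theta_i)\,\phi(z_i-v_i),
\]
\[
h:=\sum_{i=1}^Tw_ig_i,\qquad
f_0:=\omega(y)+\sum_{i=1}^T\bigl(\omega(z_i)-3a_i\bigr),\qquad f:=f_0-h .
\]
The weight $w_i$ is the probability that the first failure occurs at $i$ among
independent coins with success probabilities $a_k$. The term $g_i$ pulls $y$
toward $\theta_i$, and it reveals $v_i$ only once $y$ is close to $\theta_i$.

\begin{lemma}[Regularity]\label{lem:reg}
For all hidden parameters, $f(0)-\inf f\le5T$. The maps $\nabla f_0$, $h$,
$\nabla h$ and $\prod_{k<i}a_k$ are Lipschitz with an absolute constant.
\end{lemma}

\begin{proof}
We have $0\le h\le2$, $f(0)\le0$ and $f\ge-3T-2$, which gives the gap. The claim
for $\nabla f_0$ holds because $f_0$ is separable across blocks.

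For the other claims, restrict to a line with unit direction $e$, and let $e_k$
be the $z_k$-block of $e$. Dots denote derivatives along the line; second
derivatives exist almost everywhere. For $o\in\{0,1\}^T$, let
$P(o):=\prod_ka_k^{o_k}(1-a_k)^{1-o_k}$, and let $I(o)$ be the position of the
first zero of $o$. Then $h=\sum_oP(o)g_{I(o)}$, where $g_{I(o)}:=0$ if $o$ has no
zero. Define
\[
s_k(o):=\frac{\dot a_k\,(o_k-a_k)}{a_k(1-a_k)},
\]
with $s_k:=0$ if $a_k\in\{0,1\}$, in which case $\dot a_k=0$. Under $P$, the $s_k$
are independent and have mean zero. By \eqref{eq:profiles},
$\sum_k\E_Ps_k^2\le64\pi^2\sum_k\norm{e_k}^2\le64\pi^2$. Also
$\sum_k|\ddot a_k|\le C\sum_k\norm{e_k}^2\le C$. The product rule now gives
\[
\sum_o|\dot P(o)|=\E_P\Bigl|\sum_ks_k\Bigr|\le8\pi,\qquad
\sum_o|\ddot P(o)|
\le\E_P\Bigl|\Bigl(\sum_ks_k\Bigr)^2-\sum_ks_k^2\Bigr|+2\sum_k|\ddot a_k|\le C .
\]
The quantities $g_i,\dot g_i,\ddot g_i$ are bounded by an absolute constant, so
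$|\dot h|,|\ddot h|\le C$. Since $\dot h$ is locally Lipschitz on every line, both
$\frac C2\norm x^2+h$ and $\frac C2\norm x^2-h$ are convex. Hence $\nabla h$ is
$C$-Lipschitz. Finally, $\prod_{k<i}a_k$ is the $P$-probability of an event, so
its derivative is at most $8\pi$ in absolute value.
\end{proof}

\begin{lemma}[No early stationary point]\label{lem:grad}
Suppose $\norm{\theta_i}\le2$ for all $i$. If $a_T(x)=0$, then
$\norm{\nabla f(x)}>1/200$.
\end{lemma}

\begin{proof}
Suppose that $\eta:=\norm{\nabla f(x)}\le1/200$. With the $g_i$ held fixed, $h$ is
affine in each $a_k\in[0,1]$ and takes values in $[0,2]$. Its slope
$\partial_kh$ in $a_k$ thus satisfies $|\partial_kh|\le2$. We have
\[
\nabla_{z_k}f=\nabla\omega(z_k)-(3+\partial_kh)\nabla\chi(z_k-v_k)
-w_k\chi(y-\theta_k)\nabla\phi(z_k-v_k).
\]
The last two terms are nonnegative multiples of $z_k-v_k$, and
$\ip{\nabla\omega(z_k)}{z_k-v_k}\ge0$. So the three terms have nonnegative
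pairwise inner products, and each has norm at most $\norm{\nabla_{z_k}f}$. With
\eqref{eq:profiles}, this gives
\begin{equation}\label{eq:z}
\norm{z_k}\le3,\qquad\sum_ka_k(1-a_k)\le\eta^2,\qquad
w_k\,\chi(y-\theta_k)\,\norm{\nabla\phi(z_k-v_k)}\le\eta .
\end{equation}
Next, $\nabla_yf=\nabla\omega(y)+\sum_kw_k(-\nabla_yg_k)$. Each $-\nabla_yg_k$ is a
nonnegative multiple of $y-\theta_k$, with norm between
$\norm{\nabla\phi(y-\theta_k)}$ and $14$. If $\norm y\ge2$, each has nonnegative
inner product with $y$, so $\norm y-2\le\eta$. In all cases $\norm y\le3$.

Let $i$ be the first index with $a_i\le1/2$; it exists because $a_T=0$. By
\eqref{eq:z},
\[
1-w_i\le a_i+\sum_{k<i}(1-a_k)\le2\eta^2,\qquad
\tfrac18\le\norm{z_i-v_i}\le4 .
\]
If $\norm{y-\theta_i}\le1/8$, then \eqref{eq:profiles} and \eqref{eq:z} give
$\eta\ge w_i/80$. Otherwise $1/8<\norm{y-\theta_i}\le5$. In that case, take the
inner product of $\nabla_yf$ with the unit vector along $y-\theta_i$. The term
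$\nabla\omega(y)$ contributes a nonnegative amount, so
$\eta\ge w_i/80-14(1-w_i)$. In both cases $\eta\ge1/80-30\eta^2>1/200$, a
contradiction.
\end{proof}

\subsection{The cost of one stage}

Fix $q\in(0,1]$ and $\varrho\ge1$. Let $B\sim\mathrm{Bernoulli}(q)$ and
$(Z_0,Z)\sim N(0,I_{d+1}/d)$ be independent. With $\xi=(B,Z_0,Z)$, define
\begin{equation}\label{eq:oracle}
F(x;\xi):=f_0(x)-\frac Bq\Bigl(h(x)+\varrho\bigl(\ip Zx+\sqrt T\,Z_0\bigr)\Bigr).
\end{equation}
Then $\E F=f$. Let $F^{[i]}$ be $F$ with $a_k$ replaced by $0$ for all $k\ge i$.
Let $\widetilde F^{[i]}$ be $F^{[i]}$ with the term $\chi(y-\theta_i)\phi(z_i-v_i)$
deleted from $g_i$. Thus $\widetilde F^{[i]}$ involves only
$\theta_1,\dots,\theta_i$ and $v_1,\dots,v_{i-1}$.

A point \emph{hits} $\theta_i$ if $\norm{y-\theta_i}<1/4$. At every other point,
$F^{[i]}=\widetilde F^{[i]}$. We may assume that the two points of each round are
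distinct, since a repeated point can be replaced by one whose answer is ignored.

We use the Gaussian logarithmic Sobolev inequality \citep{gross}. It states that
if $\theta\sim N(0,I_n/n)$ and $U$ is positive, integrable and continuously
differentiable, then
\begin{equation}\label{eq:lsi}
\E\Bigl[U(\theta)\log\frac{U(\theta)}{\E U(\theta)}\Bigr]
\le\frac1{2n}\,\E\frac{\norm{\nabla U(\theta)}^2}{U(\theta)} .
\end{equation}

\begin{lemma}[One stage]\label{lem:stage}
There is an absolute constant $c_0\in(0,1/2)$ with the following property. Put
$N_0:=\lfloor c_0d\varrho^2/q\rfloor$, and suppose that $d\ge160$ and
$2N_0\le2^{n/2}$. Fix $i$ and $(\theta_k,v_k)_{k<i}$, and draw
$\theta_i\sim N(0,I_n/n)$. Then any two-point algorithm run on
$\widetilde F^{[i]}$ hits $\theta_i$ within $N_0$ rounds with probability at most
$1/20$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_i$. Condition on the private randomness and on the coins
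$B_1,\dots,B_{N_0}$, which are independent of $\theta$. The answers in a round with
$B=0$ are determined by the past. In a round with $B=1$, after subtracting known
terms and rescaling, the algorithm sees
\[
\Bigl(\prod_{k<i}a_k\Bigr)\phi(y-\theta)+\varrho\bigl(\ip Zx+\sqrt TZ_0\bigr)
\]
at its two points $x\ne x'$. This is a nondegenerate Gaussian pair whose
covariance does not depend on $\theta$. The $\theta$-gradient of the mean at $x$ is
\[
\mathsf k(x):=-\Bigl(\prod_{k<i}a_k\Bigr)\nabla\phi(y-\theta).
\]
The Fisher information matrix of the pair has rank at most two. Its trace is
therefore at most twice its largest eigenvalue, that is, at most
\begin{equation}\label{eq:fisher}
\frac{2d}{\varrho^2}\,\sup_{(b,b')\ne0}
\frac{\norm{b\,\mathsf k(x)+b'\mathsf k(x')}^2}{\norm{bx+b'x'}^2+T(b+b')^2}.
\end{equation}

We bound this supremum. Let $\Pi x:=(y,z_1,\dots,z_{i-1})$. By
Lemma~\ref{lem:reg}, $\mathsf k$ is a $C$-Lipschitz function of $\Pi x$, and
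$\norm{\mathsf k}\le1$. It vanishes unless
$\norm{\Pi x}\le\norm\theta+6+2\sqrt T$. If it vanishes at both points,
\eqref{eq:fisher} is zero. Otherwise we may assume $\mathsf k(x')\ne0$, by
symmetry. Since $b(x-x')=(bx+b'x')-(b+b')x'$,
\begin{align*}
\norm{b\,\mathsf k(x)+b'\mathsf k(x')}
&\le C\norm{b\,\Pi(x-x')}+|b+b'|\\
&\le C\norm{bx+b'x'}+C(1+\norm\theta)\sqrt T\,|b+b'| .
\end{align*}
Hence \eqref{eq:fisher} is at most $C(1+\norm\theta^2)d/\varrho^2$ for all queries.

The answers in the rounds with $B=1$ have a joint density $P_\theta$. It is a
product of conditional Gaussian densities, so it is positive, bounded and
continuously differentiable in $\theta$. Its score is a sum of martingale
differences, so the expected Fisher traces of the rounds add. As in
\citep{aras}, apply \eqref{eq:lsi} to $\theta\mapsto P_\theta(o)$ and integrate over
the answers $o$. The left side becomes the mutual information, and the right side
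becomes the expected Fisher trace divided by $2n$. Averaging over the coins and
the private randomness, and using $\E\norm\theta^2=1$, we get
\[
I:=I(\theta;\text{transcript})
\le\frac1{2n}\cdot qN_0\cdot\frac{Cd}{\varrho^2}\le Cc_0d .
\]

The density of $\theta$ is at most $(n/2\pi)^{n/2}$, and a ball of radius $1/4$ has
volume at most $(2\pi e/n)^{n/2}4^{-n}$. So a fixed point hits $\theta$ with
probability at most $2^{-n}$. If the transcript were independent of $\theta$, a hit
would thus have probability at most $2N_02^{-n}\le2^{-d/4}$. The data processing
inequality, applied to the indicator of a hit, gives
\[
\Pb(\text{hit})\le\frac{I+\log2}{(d/4)\log2}\le Cc_0+\frac1{40}.
\]
This is at most $1/20$ for small enough $c_0$.
\end{proof}

\subsection{Adding the stages}

\begin{proposition}\label{prop:chain}
There is an absolute constant $C_2$ such that the following holds whenever
$d\ge C_2T\log(2T\varrho/q)$. For every two-point algorithm with
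$N\le c_0Td\varrho^2/(4q)$ rounds, there are hidden parameters for which its
output on \eqref{eq:oracle} satisfies $\norm{\nabla f(\hat x)}>1/200$ with
probability at least $4/5$.
\end{proposition}

\begin{proof}
For $C_2$ large enough, Lemma~\ref{lem:stage} applies, $N\le TN_0/2$, and
\begin{equation}\label{eq:small}
Te^{-n/2}\le\frac1{20},\qquad
2(N+1)T\,4^{-m}\le\frac{4T^3\varrho^2}{q}\,2^{-m}\le\frac1{20}.
\end{equation}
Here we used $N+1\le Td\varrho^2/q$ and $d\le2T(m+1)\le2T\,2^m$.

Draw all hidden parameters independently, with $\theta_i\sim N(0,I_n/n)$ and $v_i$
uniform in the unit ball. By Gaussian concentration and \eqref{eq:small}, all keys
have norm at most $2$ except with probability $1/20$. Extend the algorithm so that
it queries its output in round $N+1$ and in all later rounds.

Consider an \emph{ideal run} that keeps a level, initially $1$. A round at level
$i$ is answered with $F^{[i]}$. If one of its two points hits $\theta_i$, the level
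becomes $i+1$ after the round. The run ends when the level reaches $T+1$.

\emph{The ideal run is slow.}
Call stage $i$ \emph{short} if level $i$ is reached and then left within $N_0$
rounds. The history before level $i$ does not involve $\theta_i$. From then on, the
queries up to and including the first hit are the same as against
$\widetilde F^{[i]}$. Condition on that history and on $(\theta_k,v_k)_{k<i}$.
Lemma~\ref{lem:stage} then shows that stage $i$ is short with probability at most
$1/20$. Completing all stages in $N\le TN_0/2$ rounds requires at least $T/2$ short
stages. By Markov's inequality, this has probability at most $1/10$.

\emph{The ideal run guesses no $v_k$.}
Call a round $t\le N+1$ \emph{lucky} if, for some $k$ at least as large as its
level, one of its points has $\norm{z_k-v_k}<1/4$. No answer involves $v_k$ before
the round in which level $k$ is left. So the event that round $t$ has level at most
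$k$, and its queries on that event, are determined by variables independent of
$v_k$. A fixed point lies within $1/4$ of $v_k$ with probability at most $4^{-m}$.
By a union bound and \eqref{eq:small}, a lucky round occurs with probability at
most $1/20$.

With probability at least $4/5$, therefore, all keys have norm at most $2$, round
$N+1$ has level at most $T$, and no round is lucky. On this event, $F^{[i]}=F$ at
every point queried at level $i$ in rounds $1,\dots,N+1$. By induction, the ideal
run coincides with the real run that uses the same randomness. Since round $N+1$ is
not lucky, $a_T(\hat x)=0$, and Lemma~\ref{lem:grad} gives
$\norm{\nabla f(\hat x)}>1/200$. By averaging, some fixed choice of the hidden
parameters achieves probability at least $4/5$.
\end{proof}

\subsection{Complexity consequence}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We have $\norm{B/q}_{L^r}=q^{-1/r'}$ and $\norm{B/q}_{L^p}=q^{-1/p'}$. The gradient
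noise of \eqref{eq:oracle} is $(1-B/q)\nabla h-(B/q)\varrho Z$. By
Lemma~\ref{lem:reg}, there is an absolute constant $C_3\ge1$ such that, for all
hidden parameters,
\[
\norm{\nabla F(x;\xi)-\nabla F(x';\xi)}_{L^r}\le C_3q^{-1/r'}\norm{x-x'},\qquad
\norm{\nabla F(x;\xi)-\nabla f(x)}_{L^p}\le C_3\varrho\,q^{-1/p'}.
\]
For $r=\infty$, the first bound holds for every sample and all $x,x'$
simultaneously, as \citep{source} requires.

Put $\ell:=Lq^{1/r'}/C_3$ and $\bar\eps:=200\eps$, and rescale:
\[
\widehat F(x;\xi):=\frac{\bar\eps^2}{\ell}\,F\Bigl(\frac{\ell x}{\bar\eps};\xi\Bigr),
\qquad
T:=\Bigl\lfloor\frac{\ell\Delta_0}{5\bar\eps^2}\Bigr\rfloor
=\lfloor c_1Aq^{1/r'}\rfloor ,
\]
where $c_1\in(0,1)$ is an absolute constant. When $T\ge1$, this instance satisfies
Assumptions~\ref{ass:gap} and~\ref{ass:smooth}. By Markov's inequality, it satisfies
Assumption~\ref{ass:noise} if
\[
\varrho\,q^{-1/p'}\le\kappa_*:=\frac{\sigma}{C_3\bar\eps}.
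\]
Our hypothesis on $\eps$ ensures $\kappa_*\ge1$ and $\kappa_*=\Theta(\kappa)$. We use
the two admissible choices
\[
(q,\varrho)=(1,\kappa_*)\qquad\text{and}\qquad(q,\varrho)=(\kappa_*^{-p'},1).
\]
For both, we claim that $\mathcal N\ge C^{-1}dA\varrho^2q^{-1/r}$.

Suppose first that $T\ge1$. Since $T\le A$, the condition $d\ge CA\log(A\kappa)$
allows us to apply Proposition~\ref{prop:chain}. A gradient of norm above $1/200$
becomes one of norm above $\eps$ after rescaling. Hence
\[
\mathcal N\ge\frac{c_0Td\varrho^2}{4q}\ge C^{-1}dA\varrho^2q^{-1/r}.
\]
Suppose instead that $T=0$. Then
$A\varrho^2q^{-1/r}\le\varrho^2/(c_1q)\le\kappa_*^{p'}/c_1$, because $p'\ge2$, and the
claim follows from part (i).

The two choices give $\varrho^2q^{-1/r}=\kappa_*^2$ and
$\varrho^2q^{-1/r}=\kappa_*^{p'/r}$, respectively. Taking the larger bound completes
the proof.
\end{proof}

\end{document}
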